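# VARIATIONAL SUM OF CONVEX SUBDIFFERENTIALS BY MINIMIZATION OVER A BALL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $f$ and $g$ be lower semicontinuous proper convex functions on a reflexive Banach space, with a common point in their domains. Jourani proved that the variational sum of $\partial f$ and $\partial g$ is $\partial(f+g)$. We give a short proof in which the approximating points are just minimizers over a ball. It needs no Ekeland principle, Mosco convergence, conjugate function, renorming or monotone operator theory. We then recover the known sequential sum rule, and show that Jourani's formula fails for some pair of functions in every nonreflexive Banach space.

## 1. Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. The indicator function of a set $K$ is $\Psi_K$. For a proper convex function $f:X\to\mathbf R\cup\{+\infty\}$, we write $\operatorname{dom}f$ for the set where $f$ is finite and $\partial f$ for the subdifferential, identified with its graph. The Moreau-Yosida regularizations of $f$ are

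$$f_\lambda(x)=\inf_{u\in X}\Big\{f(u)+\frac1{2\lambda}\|x-u\|^2\Big\}\quad(\lambda>0),\qquad f_0=f.$$

Given two such functions $f$ and $g$, put

$$S_{\lambda,\mu}=\{(u,u^*): u^*\in\partial f_\lambda(u)+\partial g_\mu(u)\}.$$

A pair $(x,x^*)$ lies in the lower limit of $S_{\lambda,\mu}$ if, for every choice of sequences $\lambda_n,\mu_n\to0^+$, it is the norm limit of some pairs $(x_n,x_n^*)\in S_{\lambda_n,\mu_n}$. It lies in the upper limit if this holds for at least one choice. The lower limit is called the *variational sum* and is written $\partial f\underset{v}{+}\partial g$. The lower and upper limits of $S_{\lambda,0}$ are defined likewise, and we write $\lim$ when they agree.

This note is devoted to the following result. It goes back to Attouch-Baillon-Théra [2] in Hilbert spaces, and in the form below it is due to Jourani [7, Theorem 2.2]. See also Revalski-Théra [10].

**Theorem 1.1** *Let $X$ be reflexive, and let $f,g:X\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous proper convex functions with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Then*

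$$\partial f\underset{v}{+}\partial g=\limsup_{\lambda,\mu\to0^+}(\partial f_\lambda+\partial g_\mu)=\lim_{\lambda\to0^+}(\partial f_\lambda+\partial g)=\partial(f+g).$$

The difficulty is to approximate a given $(x,x^*)\in\partial(f+g)$. Jourani first obtains a lower estimate on balls, by contradiction and from the Mosco convergence of the regularizations. He then applies Ekeland's principle, checks that the resulting point is interior to the ball, and uses the sum rule. Another route is to check that $f_\lambda+g_\mu$ Mosco-converges to $f+g$ and to invoke Attouch's theorem [1] on the convergence of subdifferentials, which then carries the difficulty. The proof of that theorem by García-Lassonde [5], for instance, rests on a renorming, Rockafellar's surjectivity theorem, Fitzpatrick functions and the Mosco continuity of conjugation.

Both routes find the approximating point by solving a perturbed problem, with either Ekeland's term or the duality mapping added. We show that no perturbation is needed: **any minimizer of $f_\lambda+g_\mu-x^*$ over $x+\varepsilon B_X$ will do, even one on the boundary.** Such a point is close to $x$ by construction, and for small $\lambda,\mu$ its optimality condition supplies a subgradient close to $x^*$. All the equalities of Theorem 1.1 follow at once.

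## 2. Variational sum in reflexive spaces

Call $(\lambda,\mu)$ *admissible* if $\lambda,\mu\ge0$ and $\lambda+\mu>0$. We prove Theorem 1.1 in the following form.

**Theorem 2.2** *Under the assumptions of Theorem 1.1, the following hold.*

1. *If $(\lambda_n,\mu_n)\to(0,0)$ are admissible and $(x_n,x_n^*)\in S_{\lambda_n,\mu_n}$ converge in norm to $(x,x^*)$, then $x^*\in\partial(f+g)(x)$.*
2. *If $x^*\in\partial(f+g)(x)$, then $S_{\lambda,\mu}$ is nonempty for every admissible $(\lambda,\mu)$, and its distance from $(x,x^*)$ tends to $0$ as $(\lambda,\mu)\to(0,0)$.*

Assertion 1 places the upper limits of $S_{\lambda,\mu}$ and $S_{\lambda,0}$ inside $\partial(f+g)$, and assertion 2 places $\partial(f+g)$ inside their lower limits. Since a lower limit is contained in the corresponding upper limit, this gives Theorem 1.1.

We use only three textbook facts, all of which the proof in [7] also needs. For (F1) and (F2), see [4, Chapter I].

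- **(F1)** A lower semicontinuous proper convex function is the supremum of its continuous affine minorants, and so is weakly lower semicontinuous. A finite convex function that is locally bounded above is continuous.
- **(F2)** If $\varphi,\psi$ are proper convex and one of them is continuous at a point where both are finite, then $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$ on $X$.
- **(F3)** Closed balls of a reflexive space are weakly compact.

The next lemma is classical, and we prove it for completeness.

**Lemma 2.1** *Let $f$ be lower semicontinuous, proper and convex. Then $f_t$ is finite, convex and continuous for $t>0$, and $f_t$ increases pointwise to $f$ as $t\downarrow0$.*

**Proof.** By its definition, $f_t$ is convex, is at most $f$, and increases as $t$ decreases. If $a=\langle p,\cdot\rangle+c\le f$, then $f_t\ge a-\frac t2\|p\|^2$, because $\|p\|s\le\frac t2\|p\|^2+\frac{s^2}{2t}$ for all $s$. By (F1), $f_t>-\infty$ and $f_t\uparrow f$. Finally $f_t\le f(z)+\frac1{2t}\|\cdot-z\|^2$ for $z\in\operatorname{dom}f$, so $f_t$ is finite and continuous. ∎

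**Proof of Theorem 2.2.** Put $h=f+g$ and $h_t=f_t+g_t$ for $t>0$. If $\lambda,\mu\le t$, then $h_t\le f_\lambda+g_\mu\le h$, so every $(u,u^*)\in S_{\lambda,\mu}$ satisfies

$$\langle u^*,v-u\rangle\le h(v)-h_t(u)\qquad\forall v\in X.\tag{1}$$

*Assertion 1.* Fix $t$, apply (1) to $(x_n,x_n^*)$ and let $n\to\infty$. This gives $h_t(x)+\langle x^*,v-x\rangle\le h(v)$ for all $v$. Letting $t\downarrow0$ gives $x^*\in\partial h(x)$.

*Assertion 2.* Let $\varepsilon>0$ and $K=x+\varepsilon B_X$. For admissible $(\lambda,\mu)$, the function $f_\lambda+g_\mu-x^*$ attains its minimum over $K$ at some point $u$, by (F1) and (F3). Thus $x^*\in\partial(f_\lambda+g_\mu+\Psi_K)(u)$. The three summands are finite at $x$ and at least two are continuous there. So (F2) gives $u^*$ with $(u,u^*)\in S_{\lambda,\mu}$ and $\langle u^*-x^*,v-u\rangle\ge0$ for all $v\in K$. Taking the infimum over $v\in K$, we get

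$$\varepsilon\|u^*-x^*\|\le\langle u^*-x^*,x-u\rangle.\tag{2}$$

The sets

$$U_t=\{w\in X: h(x)-h_t(w)-\langle x^*,x-w\rangle<\varepsilon^2\}$$

are weakly open and increase as $t\downarrow0$. They cover $X$, since $h_t\uparrow h$ and $x^*\in\partial h(x)$. By (F3), $K\subset U_t$ for some $t>0$. Whenever $\lambda,\mu\le t$, inequality (2) and inequality (1) with $v=x$ yield

$$\varepsilon\|u^*-x^*\|\le h(x)-h_t(u)-\langle x^*,x-u\rangle<\varepsilon^2.$$

Hence $\|u-x\|\le\varepsilon$ and $\|u^*-x^*\|<\varepsilon$. ∎

**Remark.** The covering by the sets $U_t$ is Dini's classical argument. It gives essentially the lower estimate of Jourani [7, Lemma 2.1], whose proof of Theorem 1.1 is the closest to ours. Inequality (2) is the mechanism behind the elementary convex case of the multidirectional mean value inequality of Clarke-Ledyaev [3]. Here it replaces Ekeland's principle, which is used to pass from estimates on balls to small subgradients in [7], and to small slopes in Lassonde [9].

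## 3. Sequential calculus without qualification conditions

Sequential sum rules were developed by Thibault [11], among others. The version below is Jourani's [7, Theorem 3.3]. Starting from the case $\mu=0$ of Theorem 2.2, it too can be obtained without Ekeland's principle.

**Theorem 3.3** *Under the assumptions of Theorem 1.1, let $x\in\operatorname{dom}f\cap\operatorname{dom}g$. Then $x^*\in\partial(f+g)(x)$ if and only if there are $u_n\to x$, $v_n\to x$, $u_n^*\in\partial f(u_n)$ and $v_n^*\in\partial g(v_n)$ such that*

$$\|u_n^*+v_n^*-x^*\|\to0\quad\text{and}\quad\liminf_{n\to\infty}\langle v_n^*,u_n-v_n\rangle\ge0.$$

**Proof.** Given such sequences, we have for every $w\in X$

$$f(w)+g(w)\ge f(u_n)+g(v_n)+\langle u_n^*+v_n^*,w-u_n\rangle+\langle v_n^*,u_n-v_n\rangle,$$

and taking lower limits gives $x^*\in\partial(f+g)(x)$.

Conversely, let $x^*\in\partial(f+g)(x)$ and $\lambda_n\to0^+$. Theorem 2.2 provides $v_n\to x$, $u_n^*\in\partial f_{\lambda_n}(v_n)$ and $v_n^*\in\partial g(v_n)$ with $u_n^*+v_n^*\to x^*$. By coercivity, (F1) and (F3), the infimum defining $f_{\lambda_n}(v_n)$ is attained at some $u_n$. Put $r_n=\|u_n-v_n\|$. As $f$ has a continuous affine minorant, there is a constant $c$ such that

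$$r_n^2\le\|x-v_n\|^2+2\lambda_n\big(f(x)-f(u_n)\big)\le\|x-v_n\|^2+c\lambda_n(1+r_n).$$

Hence $r_n\to0$ and $u_n\to x$. Moreover, for all $w,z\in X$,

$$f(w)+\frac{\|z\|^2}{2\lambda_n}\ge f_{\lambda_n}(w+z)\ge f(u_n)+\frac{r_n^2}{2\lambda_n}+\langle u_n^*,w+z-v_n\rangle.$$

The choice $z=v_n-u_n$ shows that $u_n^*\in\partial f(u_n)$. The choice $w=u_n$, $z=0$ shows that $\langle u_n^*,u_n-v_n\rangle\le0$. Therefore

$$\langle v_n^*,u_n-v_n\rangle\ge\langle u_n^*+v_n^*,u_n-v_n\rangle\to0.\qquad∎$$

## 4. Variational sum in nonreflexive spaces

Reflexivity entered Section 2 only through (F3), and it cannot be dropped. To see this we use James's theorem [6]: on every nonreflexive Banach space, some continuous linear functional does not attain its norm on the closed unit ball. The example is in the spirit of the classical pairs of disjoint bounded closed convex sets that cannot be separated (Klee [8]).

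**Theorem 4.4** *Let $X$ be a nonreflexive Banach space. There are closed convex cones $C,D\subset X$ containing $0$ such that, for $f=\Psi_C$ and $g=\Psi_D$, some point of $\partial(f+g)$ lies outside the norm closure of $\bigcup_{\lambda>0,\,\mu\ge0}S_{\lambda,\mu}$. In particular, $\partial f\underset{v}{+}\partial g\neq\partial(f+g)$.*

**Proof.** Choose $x^*\in X^*$ and $e\in X$ with $\langle x^*,e\rangle=1$. The hyperplane $Y=\ker x^*$ is nonreflexive, so some $p\in Y^*$ of norm one satisfies $p(y)<\|y\|$ for all nonzero $y\in Y$. Set

$$C=\{y+se: y\in Y,\ s\ge\|y\|\},\qquad D=\{y+p(y)e: y\in Y\}.$$

Then $C\cap D=\{0\}$, so $x^*\in\partial(f+g)(0)$.

Take unit vectors $y_k\in Y$ with $p(y_k)\to1$, and put $d_k=y_k+p(y_k)e\in D$. Then $\|d_k\|\le1+\|e\|$ and $\langle x^*,d_k\rangle\to1$. Let $\lambda>0$, $\mu\ge0$ and $(u,u^*)\in S_{\lambda,\mu}$. Since $f_\lambda,g_\mu\ge0$, $g_\mu(d_k)=0$ and $y_k+e\in C$, we have

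$$\langle u^*,d_k-u\rangle\le f_\lambda(d_k)\le\frac{(1-p(y_k))^2\|e\|^2}{2\lambda}.$$

Letting $k\to\infty$ gives

$$1\le(1+\|e\|)\,\|u^*-x^*\|+\langle u^*,u\rangle.$$

This inequality does not involve $\lambda$ or $\mu$, and it fails for all $(u,u^*)$ near $(0,x^*)$. ∎

## 5. References

1. H. Attouch, *Convergence de fonctions convexes, des sous-différentiels et semi-groupes associés*, C. R. Acad. Sci. Paris Sér. A-B, **284** (1977), A539-A542.
2. H. Attouch, J.-B. Baillon and M. Théra, *Variational sum of monotone operators*, J. Convex Anal., **1** (1994), 1-29.
3. F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc., **344** (1994), 307-324.
4. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.
5. Y. García and M. Lassonde, *Limits of maximal monotone operators driven by their representative functions*, arXiv:1712.08931.
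6. R. C. James, *Characterizations of reflexivity*, Studia Math., **23** (1964), 205-216.
7. A. Jourani, *Variational sum of subdifferentials of convex functions*, Proceedings of the IV Catalan Days of Applied Mathematics (Tarragona, 1998), Univ. Rovira i Virgili, 71-79.
8. V. L. Klee, *Convex sets in linear spaces. II*, Duke Math. J., **18** (1951), 875-883.
9. M. Lassonde, *Subdifferential stability and subdifferential sum rules*, arXiv:1812.11464.
10. J. P. Revalski and M. Théra, *Variational and extended sums of monotone operators*, Ill-posed Variational Problems and Regularization Techniques (Trier, 1998), Lecture Notes in Econom. and Math. Systems, Springer, **477** (1999), 229-246.
11. L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim., **35** (1997), 1434-1444.
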